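# The switching cost of learning a sparse analytic ordinary differential equation model from a single experiment

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Experimental design; minimax rate; network recovery; neural ordinary differential equation; plurisubharmonic function; ℓ₀-penalty.

*MSC 2020:* Primary 62G05; secondary 62K05, 93B30, 32U05.

**Abstract:** We study the estimation of an ordinary differential equation (ODE) system from $n$ observations, with Gaussian noise, of one trajectory on a fixed time interval. The dimension is fixed, the vector field belongs to a bounded analytic class, and each equation involves at most $s\ge2$ states. The experimenter may switch one on/off stimulus $N$ times. We work near any system that satisfies the Lie rank condition and has no constant equation. There, a random stimulus chosen without knowledge of the system, followed by a globally optimized ℓ₀-penalized fit, estimates the vector field on the whole state cube, including states never visited. With any prescribed confidence, the error is at most $e^{-c\kappa}$ for large
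$$\kappa=\min\{\log n,\ (N\log n/\log N)^{1/s},\ N^{1/(s-1)}\}.$$
The network is recovered exactly if its edges are stronger than twice this bound. We also prove lower bounds that allow feedback designs. The first two terms of $\kappa$ are necessary near every such system, and all three are necessary near an explicit linear system of dimension greater than $s$. In particular, a polynomial rate in $n$ is attainable if and only if $N$ is at least of order $(\log n)^{s-1}\log\log n$.

## 1. INTRODUCTION

Systems of ordinary differential equations (ODEs) are a standard description of regulation among genes, brain regions and chemical species. A typical experiment turns a stimulus on and off and records a single noisy time course. From this record, one hopes to learn which components regulate which, and by what law. The difficulty is that the law is a function of several variables, whereas the data lie along a curve.

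Statistical work on this problem has moved towards increasingly flexible models. Chen, Shojaie & Witten (2017) treated additive systems, and Dai & Li (2022) used reproducing kernels. Liu, Li & Wang (2022) proposed the sparse neural ODE (SNODE), in which each equation is an unrestricted nonlinear function of the stimulus and a few states. They proved that their algorithm approaches a population minimizer and finds its support, assuming a restricted Hessian condition. Conditions of this kind presuppose that the experiment is informative. They leave open whether any single experiment is informative about a nonparametric system, and how the stimulus should be chosen.

Several lines of work bear on that question. Sussmann (1979) and Sontag & Wang (2008) showed that a generic smooth input distinguishes any two analytic systems that some input distinguishes. These results concern exact data and give no rate. Sontag (2002), Boullé et al. (2026) and Musavi et al. (2026) studied analytic models with finitely many parameters. Schötz (2024) and Schötz & Siebel (2024) obtained nonparametric rates when the trajectories cover the domain, and Pan & Bölcskei (2026) proved stability from the solutions for a whole set of initial states. Shumaylov et al. (2025) showed that an infinitely long trajectory on a chaotic attractor of sufficiently high dimension determines an analytic field.

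In this article, we quantify what one finite experiment can achieve for the analytic version of the SNODE model. With $n$ observations, $N$ switches and at most $s$ regulators per equation, the answer is governed by
$$\kappa=\kappa(n,N)=\min\left\{\log n,\ \Big(\frac{N\log n}{\log N}\Big)^{1/s},\ N^{1/(s-1)}\right\}.\tag{1}$$
Near any system satisfying the regularity condition of Definition 1, we attain error $e^{-c\kappa}$ on the whole state cube. No eigenvalue, Hessian, coverage or recurrence condition is imposed. Our lower bounds show that order $(\log n)^{s-1}\log\log n$ switches are necessary as well as sufficient for a polynomial rate. The exponent depends on the sparsity, while the dimension enters only the constants. To our knowledge, neither this threshold nor the existence of an input giving a polynomial rate was previously known.

The proofs draw on ideas from other fields. Stable analytic continuation from a set is governed by its capacity in the sense of pluripotential theory (Klimek, 1991; Brudnyi & Yomdin, 2016), and Diederich & Fornæss (1982) showed that a smooth curve can have positive capacity. We must make an unknown system trace an approximation to such a curve, with as few switches as possible. For this, we use the approximation method of Demailly (1992) in a multiscale induction similar in spirit to that of Logunov & Malinnikova (2018). We also combine the small-ball method (Mendelson, 2015) with the determinant argument used by Abbasi-Yadkori, Pál & Szepesvári (2011). The lower bounds use adaptive linear information under a Gaussian prior (Traub, Wasilkowski & Woźniakowski, 1988).

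Section 2 sets out the model, and Section 3 constructs the stimulus and the estimator. Section 4 states the upper and lower bounds. Section 5 discusses their limitations. All proofs are in the Appendix.

## 2. MODEL

We describe the class of systems first, and then the admissible experiments.

### 2.1. The ODE System

Fix integers $p\ge s\ge2$. The state $x(t)\in\mathbb R^p$ and the observations satisfy
$$\frac{dx(t)}{dt}=f(x(t),u(t)),\quad x(0)=0,\qquad y_l=x(lT/n)+e_l,\quad l=1,\dots,n.\tag{2}$$
Here $u:[0,T]\to\{0,1\}$ is the stimulus, and the errors $e_l$ are independent $\mathrm{Normal}(0,\sigma^2I_p)$ with $\sigma>0$.

Write $|\cdot|$ for the maximum norm. Let $\mathcal X=[-R,R]^p$ with $R\ge T$, and let $\Omega=\{z\in\mathbb C^p:\operatorname{dist}(z,\mathcal X)<2\}$. Let $S_i(f)$ be the set of coordinates on which $f_i(\cdot,0)$ or $f_i(\cdot,1)$ depends.

The class $\mathcal F_s$ consists of all $f$ such that $f(\cdot,0)$ and $f(\cdot,1)$ are real on $\mathcal X$, holomorphic and bounded by $1$ on $\Omega$, and $|S_i(f)|\le s$ for every $i$. The numbers $1$ and $2$ only fix the units of time and state. The condition $R\ge T$ keeps all trajectories in $\mathcal X$.

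We denote the supremum norms over $\mathcal X\times\{0,1\}$ and $\Omega\times\{0,1\}$ by $\|\cdot\|$ and $\|\cdot\|_\Omega$, and put
$$\mathcal N(f^*,\eta)=\{f\in\mathcal F_s:\|f-f^*\|_\Omega\le\eta\}.$$
The network of $f$ is $E(f)=\{(j,i):j\in S_i(f)\}$. The *strength* of the edge $(j,i)$ is the maximum of $|f_i(x,a)-f_i(x',a)|$ over $a\in\{0,1\}$ and over $x,x'\in\mathcal X$ that differ only in coordinate $j$.

### 2.2. Stimulus Designs

An *$N$-switch design* is a rule that produces a stimulus with at most $N$ jumps. The value $u(t)$ may depend on external randomness and on the observations made up to time $t$. An estimator may use both the observations and the stimulus. Our lower bounds cover all such designs. The design in our upper bound uses no feedback.

## 3. ALGORITHM

The stimulus has two parts. A small multiscale *skeleton* carries the state to many points in general position. Most of the switches are then spent at a few of these points.

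A *probe* is a time interval, of length $h$ say, that begins with $2p$ legs on which $u=0,1,\dots,0,1$. The durations of the legs are independent and uniform on $[h/(8p),h/(4p)]$. The time at which the last leg ends is the *node* of the probe. The rest of the probe, which is at least half of it, is idle. A *burst* is a succession of probes of equal length. We set $u=0$ outside the legs.

First, we build the skeleton. Let $L_0$ be a large power of $4$, depending only on $p$ and $T$, and put
$$L_{j+1}=L_j^2,\qquad M_j=L_j^{3p+13},\qquad B_j=\tfrac12\log_2L_j.$$
Given a large integer $Q$, let $J$ be the least index with $L_J\ge\log Q$. Time $0$ is the only node of level $0$. Immediately after each node of level $j<J$, we place $B_j$ consecutive bursts, each with $M_{j+1}$ probes. Their total lengths are
$$e^{-16L},\qquad L=L_j/2,\ L_j/4,\ \dots,\ \sqrt{L_j},$$
in this order. The nodes of these probes have level $j+1$. The nodes of level $J$ are called *leaves*.

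Next, given an integer $W\ge1$, we *mark* $W$ leaves, drawn independently and uniformly. Immediately after each marked leaf, we place one burst of total length $Q^{-10}$ with $Q$ probes. We call the resulting random stimulus $\mathcal U(W,Q)$.

The bursts fit into the available idle time. For $j\ge1$, a node of level $j$ is followed by idle time at least $e^{-8L_{j-1}}/(2M_j)$. This exceeds $2e^{-16L_{j-1}}$ when $L_0$ is large. For $j=J$, it also exceeds $Q^{-10}$ when $Q$ is large, since $L_{J-1}<\log Q$. We take $L_0$ so large that all probes end before time $\min(T,1/8)$. Since $L_J<(\log Q)^2$, the number of switches is at most
$$2pWQ+(\log Q)^{C_p},\tag{3}$$
where $C_p$ depends only on $p$.

For a budget $(n,N)$, we choose
$$\lambda_0=\max\Big\{1,\frac{\kappa\log\kappa}{\log n}\Big\},\qquad W=\lfloor\lambda_0^s\rfloor,\qquad Q=\Big\lfloor\frac{(\kappa/\lambda_0)^{s-1}}{4p}\Big\rfloor.\tag{4}$$
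By (1), $4pWQ\le\kappa^{s-1}\lambda_0\le N$. Thus (3) is at most $N$ when $\kappa$ is large.

Finally, let $x(t;\tilde f)$ be the solution for a candidate $\tilde f$ under the applied stimulus. We use the trajectory-matching loss of Liu, Li & Wang (2022), with a penalty on the number of edges:
$$\mathcal L(\tilde f)=\frac1n\sum_{l=1}^n\|y_l-x(lT/n;\tilde f)\|_2^2+n^{-2/5}|E(\tilde f)|.\tag{5}$$

> **Algorithm 1.** Design and estimation procedure.
>
> **Input:** $n,N,p,s,T$.
>
> 1. Compute $W$ and $Q$ from (4), and draw the stimulus $\mathcal U(W,Q)$.
> 2. Run the experiment once, and record $y_1,\dots,y_n$.
> 3. Find any $\hat f\in\mathcal F_s$ with $\mathcal L(\hat f)\le\inf_{\mathcal F_s}\mathcal L+n^{-1/2}$.
>
> **Output:** $\hat f$ and $E(\hat f)$.

The output can be taken to be a sparse neural ODE with a selection layer and one tanh layer. Indeed, $(1-\epsilon)f((1-\epsilon)z,u)$ is a uniform limit on $\Omega\times\{0,1\}$ of polynomials in the same variables. Each polynomial is a combination of powers of linear forms, and each such power is a uniform limit of divided differences of tanh units. Restricting $\mathcal F_s$ to networks therefore leaves the infimum of (5) unchanged.

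## 4. CONVERGENCE ANALYSIS

We begin with the condition on the system.

**Definition 1 (Regular system).** A system $f^*\in\mathcal F_s$ with $\|f^*\|_\Omega<1$ is *regular* if

(i) the vector fields $f^*(\cdot,0)$ and $f^*(\cdot,1)$, together with their iterated Lie brackets, span $\mathbb R^p$ at the initial state; and

(ii) none of the functions $f_i^*(\cdot,a)$ is constant.

Condition (i) is the classical accessibility condition of control theory. For a linear system, it is Kalman's rank condition. It allows the experiment to start at an equilibrium and the stimulus to act on a single component. Regularity is also generic in the following sense.

**Proposition 1.** *Fix sets $S_i\ni i$ with $|S_i|\le s$, and a set $I$ of stimulated components. Suppose that every component can be reached from $I$ along edges $j\to i$ with $j\in S_i$. Consider the $f\in\mathcal F_s$ with $\|f\|_\Omega<1$, with $S_i(f)\subseteq S_i$, and with $f_i$ free of $u$ for $i\notin I$. Among these, the regular systems form an open and dense set for $\|\cdot\|_\Omega$.*

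**Example 1.** Let $p>s$, and let $\beta>0$ be small. The cascade
$$\dot x_1=\beta(u-x_1),\qquad\dot x_j=\beta(x_{j-1}-jx_j)\quad(1<j<p),\qquad\dot x_p=\beta x_{p-1}$$
is regular, because its Kalman matrix is triangular with nonzero diagonal.

In what follows, $c$ and $C$ are positive constants that may depend on $f^*,p,s,R,T,\sigma,\eta$ and the confidence parameter $\delta$. They never depend on $n,N,W$ or $Q$. The first theorem says that different vector fields produce visibly different trajectories.

**Theorem 1.** *Let $f^*$ be regular, let $\eta>0$ be sufficiently small, and let $\delta\in(0,1)$. Suppose that $Q\ge C$ and $\lambda=W^{1/s}\le2\log Q$. For each $f\in\mathcal N(f^*,\eta)$, the stimulus $\mathcal U(W,Q)$ has the following property with probability at least $1-\delta$. For all $\tilde f\in\mathcal F_s$ and all $k$ with $\lambda\le k\le c\lambda Q^{1/(s-1)}$,*
$$\|\tilde f-f\|\ge e^{-k}\quad\Longrightarrow\quad\sup_{t\le T}|x(t;\tilde f)-x(t;f)|\ge Q^{-Ck/\lambda}.\tag{6}$$

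The competitor $\tilde f$ need not be regular or close to $f$, and it may have a different network. When $\lambda$ is of order $\log Q$, the right side of (6) is $e^{-Ck}$. The inverse problem is then Hölder stable, down to a resolution set by the number of switches.

The second theorem gives the statistical guarantee.

**Theorem 2.** *Let $f^*$, $\eta$ and $\delta$ be as in Theorem 1, and suppose that $\kappa\ge C$. For each $f\in\mathcal N(f^*,\eta)$, Algorithm 1 uses at most $N$ switches, and with probability at least $1-\delta$,*

*(a) $\|\hat f-f\|\le e^{-c\kappa}$;*

*(b) $E(\hat f)=E(f)$, provided that every edge of $f$ has strength greater than $2e^{-c\kappa}$.*

Thus the procedure is selection consistent at every regular system as $n,N\to\infty$. At a fixed confidence level, exact network recovery needs only a number of switches that does not grow with $n$.

The third theorem limits what any experiment can achieve.

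**Theorem 3.** *Let $f^*$ be regular, let $\eta>0$, and let $n,N\ge C$. Put $\kappa'=\min\{\log n,(N\log n/\log N)^{1/s}\}$. For every $N$-switch design and every estimator $\hat f$,*
$$\sup_{f\in\mathcal N(f^*,\eta)}P_f\big(\|\hat f-f\|\ge e^{-C\kappa'}\big)\ge\frac13.$$
*If $f^*$ is the cascade of Example 1, the same holds with $\kappa$ in place of $\kappa'$.*

Near the cascade, the minimax error is therefore $\exp\{-\Theta(\kappa)\}$ for all large $n$ and $N$. Near every regular system, we obtain the following threshold.

**Corollary 1.** *Let $f^*$ be regular, let $\eta>0$ be sufficiently small, and let $0<\delta<1/3$. For a sequence $N_n$, the following are equivalent.*

*(a) There are $\gamma>0$, $N_n$-switch designs and estimators such that, for all large $n$,*
$$\sup_{f\in\mathcal N(f^*,\eta)}P_f\big(\|\hat f-f\|>n^{-\gamma}\big)\le\delta.$$

*(b) $\displaystyle\liminf_{n\to\infty}\frac{N_n}{(\log n)^{s-1}\log\log n}>0$.*

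A parameter count explains the form of $\kappa$. Accuracy $e^{-k}$ requires about $k^s$ coefficients per equation. The trajectory consists of about $N$ analytic arcs, of typical length $1/N$. On such an arc, only about $\log n/\log N$ Taylor coefficients rise above the noise. This gives the middle term of (1), and with it the factor $\log\log n$. In the cascade, an arc yields only order $k$ constraints on a polynomial of degree $k$, even without noise. This gives the last term.

## 5. DISCUSSION

For regular sparse analytic systems, one experiment with a polylogarithmic number of switches determines the whole vector field at a polynomial rate. Feedback cannot reduce the order of that number.

The results have several limitations. Analyticity is used essentially, since a Lipschitz field can be altered away from the trajectory without changing the data. The dimension is fixed. The constants from our proofs are very large, so the design establishes what is possible and is not yet a laboratory protocol. The bounds match for the logarithm of the error up to constant factors, so they do not identify the best exponent $\gamma$. The random stimulus succeeds with high probability for each system, and we do not claim that one realization serves all systems. We give no running-time guarantee for the minimization of (5).

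Two questions remain open: whether the last term of (1) is needed near a typical nonlinear system, and whether the edge strength in Theorem 2(b) is the smallest that can be detected.

## APPENDIX A

Let $B(x,r)$ be the open complex polydisc with centre $x$ and radius $r$. For a plurisubharmonic (psh) function $\psi$, write $\psi_r(x)=\sup_{B(x,r)}\psi$. Let $\mathcal P$ be the set of psh functions $\varphi\le0$ on $B(0,1)\subset\mathbb C^p$ with $\varphi_{1/4}(0)\ge-1$.

Call $g$ *$d$-split* if it is holomorphic and bounded by $1$ on $B(0,2)$, and $g(z)=g_1(z_S)+g_2(z_{S'})$ with $|S|,|S'|\le d$. Call it *overlapping* if, in addition, $S\cap S'\ne\emptyset$.

Let $\Phi_y(\theta)$ be the state reached from $y$ after legs $u=0,1,\dots,0,1$ of durations $\theta_1,\dots,\theta_{2p}$. For $|y|\le1/4$, this map is holomorphic and bounded on a fixed polydisc about $\theta=0$. We order the probes by their starting times. The starting state $y$ of a probe is determined by the marks and the earlier probes. Given these, the state at its node is $\Phi_y(\theta)$, where $\theta$ is uniform on $[r,2r]^{2p}$ and $8pr$ is the length of the probe. All these states have norm at most $1/8$.

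In the lemmas, $f^*$ is regular, $f\in\mathcal N(f^*,\eta)$ with $\eta$ small, and $Q$ is large. The upper bound is proved in four steps.

1. A single probe is unlikely to end where a given psh function is very negative (Lemma A1).
2. An induction over the levels shows that, on average, the leaves lose only a constant, simultaneously for all functions in $\mathcal P$ (Lemma A3).
3. By a sampling lemma (Lemma A2), $\lambda^s$ marked leaves suffice to find one near which a function of size $e^{-k}$ has effective degree $O(k/\lambda)$ (Lemma A4).
4. At that leaf, order $(k/\lambda)^{s-1}$ arcs detect the function (Lemma A5).

We give the proofs of the main results first.

**Proof of Theorem 1.** Work on the events of Lemmas A4 and A5, each with $\delta/4$ in place of $\delta$. Let $\Delta=\sup_t|x(t;\tilde f)-x(t;f)|$. Choose $i$ and $a$ so that $g=\{\tilde f_i(\cdot,a)-f_i(\cdot,a)\}/2$ satisfies $\sup_{\mathcal X}|g|\ge e^{-k}/2$. The members of $\mathcal F_s$ are uniformly Lipschitz on $\mathcal X$. Subtracting the two integral equations therefore gives
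$$\Big|\int_Ig(x(t;f))\,dt\Big|\le C\Delta\tag{A1}$$
for every interval $I$ on which $u=a$.

Suppose first that $S_i(f)\cap S_i(\tilde f)\ne\emptyset$. Then $g$ is $s$-split and overlapping. By Proposition A1(c), $\sup_{B(0,1/4)}|g|\ge e^{-Ck}$. Lemma A4 gives an active marked leaf, with state $\xi$, at which $\sup_{B(\xi,2/Q)}|g|\ge Q^{-\nu}$ for $\nu=\lceil Ck/\lambda\rceil$. The upper bound on $k$ allows us to apply Lemma A5 with $d=s$. Together with (A1), this gives (6).

Suppose next that the two sets are disjoint. By Definition 1(ii), $f_i^*$ has an incoming edge of positive strength. For small $\eta$, this edge has strength at least $c$ in $f$, and it is absent from $\tilde f$. Hence $\sup_{\mathcal X}|g|\ge c$ for a suitable choice of $a$. By Proposition A1(b,c), $\sup_{B(\xi,2/Q)}|g|\ge Q^{-C}$ at the first marked leaf, which is active. Apply Lemma A5 with $S=S'=\{1,\dots,p\}$, $d=p$ and bounded $\nu$. We obtain $\Delta\ge Q^{-C}$, which implies (6) because $k\ge\lambda$. ■

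**Proof of Theorem 2.** For any $\tilde f\in\mathcal F_s$, the function $\Delta(t)=x(t;\tilde f)-x(t;f)$ is $2$-Lipschitz and vanishes at $0$. Summation by parts and Kolmogorov's maximal inequality show that, with probability at least $1-\delta/2$,
$$\sup_{\tilde f}\Big|\frac1n\sum_le_l^T\Delta(lT/n)\Big|\le\frac Cn\max_{m\le n}\Big|\sum_{l\le m}e_l\Big|\le Cn^{-1/2}.$$
Take $\tilde f=\hat f$. Since $\mathcal L(\hat f)\le\mathcal L(f)+n^{-1/2}$,
$$\frac1n\sum_l\|\Delta(lT/n)\|_2^2+n^{-2/5}\{|E(\hat f)|-|E(f)|\}\le Cn^{-1/2}.$$
For large $n$, this has two consequences. First, $|E(\hat f)|\le|E(f)|$. Second, the mean square of $\Delta$ is at most $Cn^{-2/5}$, so the Lipschitz property gives $\sup|\Delta|\le Cn^{-2/15}<n^{-1/8}$.

For the parameters (4) and large $\kappa$, we have
$$\lambda_0/2\le\lambda\le\log\kappa\le2\log Q,\qquad\lambda Q^{1/(s-1)}\ge c\kappa,\qquad\kappa\log Q/\lambda\le C\log n.$$
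Take $k=c'\kappa$ with $c'$ small. Then $k$ lies in the range of Theorem 1, and $Q^{-Ck/\lambda}\ge n^{-1/8}$. That theorem, applied with $\delta/2$, gives $\|\hat f-f\|<e^{-k}$, which is (a).

Under the condition in (b), part (a) forces $E(f)\subseteq E(\hat f)$. Since $|E(\hat f)|\le|E(f)|$, the two networks are equal. ■

**Proof of Theorem 3.** Given the external randomness and $y_1,\dots,y_{l-1}$, the stimulus before time $lT/n$ is determined. Suppose that two models have mean trajectories within $\epsilon$ of each other for every stimulus. The chain rule then bounds the Kullback–Leibler divergence between their experiments by $Cn\epsilon^2$, under any design. We treat the terms of (1) in turn.

*The first term.* Add the constant $cn^{-1/2}$ to $f_1^*$. By Grönwall's inequality, every trajectory changes by at most $Ccn^{-1/2}$. For small $c$, the total variation distance is at most $1/3$. Under one of the two systems, the error is then at least $cn^{-1/2}/2$ with probability at least $1/3$.

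*The second term.* We may assume $N\le n$, since otherwise $\kappa'=\log n$. Fix $i$ and a set $S\supseteq S_i(f^*)$ with $|S|=s$. Let $P_1,\dots,P_D$, with $D=k^s$, be the products of Legendre polynomials of degree less than $k$ in each variable of $x_S$. We normalize them to be orthonormal for the uniform distribution on $\mathcal X$. Then $\sup_\Omega|P_\alpha|\le C^k$. Obtain $f$ by adding to $f_i^*$ the function
$$g=e^{-C_1k}\sum_{\alpha=1}^Db_\alpha P_\alpha,\qquad b\sim\mathrm{Normal}(0,I_D).$$
The event $A=\{\|b\|_2^2\le20D\}$ has probability at least $0.95$. If $C_1$ is large, then $f\in\mathcal N(f^*,\eta)$ on $A$, for every $k\ge1$.

Define a surrogate experiment by replacing the trajectory with a numerical solution. The solver restarts at each switch and at each multiple of $T/N$. Between restarts, it follows the Taylor polynomial of degree $q=\lceil10\log n/\log N\rceil$ of the exact solution through its current state. It is frozen if it leaves $\Omega$.

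On $A$, solutions starting within $1/2$ of $\mathcal X$ are holomorphic for complex times of modulus less than $1$, and move by at most $1$. The local error is thus at most $2(T/N)^{q+1}\le n^{-5}$. By Grönwall's inequality, the global error is at most $n^{-2}$. For $b\in A$, the true and surrogate experiments are therefore within $0.05$ in total variation.

Each Taylor coefficient is an affine function of $b$, given the starting state and the preceding coefficients. Only its $i$th coordinate depends on $b$. The surrogate data are thus determined by the external randomness, the noise, and at most $m=(2N+1)q$ adaptively chosen linear functionals of $b$. Take the least $k$ with $k^s>m$, so that $k\le C(N\log n/\log N)^{1/s}$.

Condition on the external randomness, the noise and the values of these functionals. This fixes the estimator. By successive Gaussian conditioning, there is a unit vector $w$, orthogonal to all the functionals, for which $w^Tb$ is still standard normal. The supremum norm dominates the $L^2$ norm, so
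$$\|\hat f-f\|\ge e^{-C_1k}|w^Tb-b_0|$$
for a number $b_0$ fixed by the conditioning. The right side exceeds $e^{-C_1k}/10$ with probability at least $0.9$. In the true experiment, this error bound and $A$ hold together with probability at least $0.8$. Hence the error bound holds with probability at least $0.8$ for some $f\in\mathcal N(f^*,\eta)$.

*The third term.* For the cascade, use the same prior with $i=p$ and $S=\{p-s,\dots,p-1\}$. Given the stimulus, the coordinates $x_1,\dots,x_{p-1}$ do not depend on $b$. Between switches, they are polynomials of degree less than $p$ in $e^{-\beta t}$. So $g(x_S(t))$ is a polynomial in $e^{-\beta t}$ with at most $psk$ coefficients, each linear in $b$. Hence $(N+1)psk$ adaptively chosen linear functionals determine the exact trajectory. This number is less than $k^s$ for some $k\le CN^{1/(s-1)}$, and the preceding paragraph applies. ■

**Proof of Corollary 1.** Condition (b) is equivalent to $N_n/\log N_n\ge c(\log n)^{s-1}$ for some $c>0$ and all large $n$. If it holds, then $\kappa\ge c\log n$, and Theorem 2 gives (a). If it fails, enlarge $N_n$ to be at least the constant in Theorem 3. Then $\kappa'=o(\log n)$ along a subsequence, and Theorem 3 rules out (a). ■

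**Proof of Proposition 1.** Openness follows from Cauchy's estimates. For density, choose a spanning forest of the graph with roots in $I$ and parent map $\pi$. Consider $\dot x_i=\beta(x_{\pi(i)}-ix_i)$, where $x_{\pi(i)}$ is replaced by $u$ at a root.

The eigenvalues $-\beta i$ are distinct. The left eigenvector for $-\beta i$ is supported on the path from a root to $i$, and has no zero entry on that path. It is therefore not orthogonal to the input vector. By the Hautus test, this system $f^0$ is controllable, and so it is regular for small $\beta$.

Along the segment $(1-t)f+tf^0$, the determinant at $0$ of any $p$ fixed brackets is a polynomial in $t$. So is each partial derivative at $0$ of each component. Regularity at $t=1$ thus implies regularity for all but finitely many $t\in[0,1]$. ■

The next three propositions are classical.

**Proposition A1.**

*(a) If $\psi\le0$ is psh on $B(x,r_0)$ and $0<r'\le r<r_0$, then*
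$$\psi_{r'}(x)\ge\frac{\log(r_0/r')}{\log(r_0/r)}\,\psi_r(x).$$

*(b) If $\varphi\in\mathcal P$, $|x|\le1/8$ and $r\le1/4$, then $\varphi_r(x)\ge-2\log(1/r)$.*

*(c) If $g$ is holomorphic and bounded by $1$ on $\Omega$, then $\sup_{B(0,1/4)}|g|\ge(\sup_{\mathcal X}|g|)^C$.*

**Proposition A2.** *If $\psi\le0$ is psh on $B(0,4r)\subset\mathbb C^d$, then its average over $[r,2r]^d$ is at least $C_d\,\psi_r(0)$.*

**Proposition A3.** *Let $\psi$ be psh on $B(x,\rho)\subset\mathbb C^d$, let $\psi(z_0)>-\infty$, and let $m>0$. There is a holomorphic $h$ on $B(x,\rho)$ with $|h(z_0)|=e^{m\psi(z_0)}$ and*
$$|h(z)|\le C_d(\rho/\varepsilon)^de^{m\psi_\varepsilon(z)}\qquad\text{whenever }B(z,\varepsilon)\subseteq B(x,\rho).$$

**Proof of Propositions A1–A3.** Proposition A1(a) follows from the convexity of $\psi_r(x)$ in $\log r$. Part (b) follows from (a), since $B(0,1/4)\subseteq B(x,3/8)$ and $B(x,7/8)\subseteq B(0,1)$. Part (c) follows by applying (a) along a chain of polydiscs centred in $\mathcal X$.

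For Proposition A2, take $r=d=1$. Write $\psi$ as a nonpositive harmonic function minus a Green potential. Harnack's inequality handles the first part. For the second, the Green function satisfies $\int_1^2G(t,w)\,dt\le C(4-|w|)\le C'G(z,w)$ for $|z|\le1$. The general case follows one coordinate at a time.

For Proposition A3, apply the theorem of Ohsawa & Takegoshi (1987) to the point $z_0$, as in Demailly (1992, Proposition 3.1). It gives $h$ with the prescribed value and $\int|h|^2e^{-2m\psi}\le C_d\rho^{2d}$. The mean value inequality on $B(z,\varepsilon)$ gives the bound. ■

**Lemma A1.** *Let $\rho$ be sufficiently small and $\rho^{24}\le r\le\rho^{16}$. Let $y$ be reachable under $f$ within time $1/8$, and let $|x-y|\le\rho^3$. If $\psi\le0$ is psh on $B(x,\rho/2)$ and $\theta$ is uniform on $[r,2r]^{2p}$, then*
$$\mathbb E\,\psi(\Phi_y(\theta))\ge C\psi_{\rho^2}(x).$$

**Proof of Lemma A1.** Let $Z$ be the closure of the set reachable under $f^*$ within time $1/8$. Let $\Sigma$ be the closed set of real points at which the Lie rank of $f^*$ is less than $p$. For analytic fields, the Lie rank is constant along their integral curves (Nagano, 1966), so $\Sigma$ is invariant in both time directions.

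Suppose that $z\in Z\cap\Sigma$. Take stimuli whose endpoints converge to $z$, and run them backwards from $z$. By Grönwall's inequality, this produces points of $\Sigma$ converging to $0$, contrary to regularity. The Lie rank is therefore $p$ throughout $Z$.

By Krener (1974), at a point of full Lie rank, some composition of $p$ flows has rank $p$ as a function of the durations, at arbitrarily small durations. Any such composition is obtained from $\Phi_y$ by setting some durations to zero. So, for $f^*$ and each $y\in Z$, some $p\times p$ minor of $D\Phi_y$ is not identically zero. By compactness and continuity, the largest minor has supremum at least $c$ on a fixed small polydisc. This bound is uniform over $f\in\mathcal N(f^*,\eta)$ and the states $y$ in the statement, if $\eta$ is small.

By Proposition A1(a), some minor has modulus at least $r^C$ at a point $\theta_0\in B(0,r/2)$. The first and second derivatives of $\Phi_y$ are bounded. The inverse function theorem therefore gives
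$$\Phi_y(B(0,r))\supseteq B(y',r^{C'}),\qquad y'=\Phi_y(\theta_0).$$
Also, $\Phi_y(B(0,4r))\subseteq B(x,\rho^2)$. Apply Proposition A2 to $\psi\circ\Phi_y$, and then Proposition A1(a) on $B(y',\rho/4)$. Since $\log(1/r)\le24\log(1/\rho)$, we get
$$\mathbb E\,\psi(\Phi_y(\theta))\ge C\psi_{r^{C'}}(y')\ge C''\psi_{2\rho^2}(y')\ge C''\psi_{\rho^2}(x).\qquad■$$

**Lemma A2.** *Let $Z_1,\dots,Z_M$ be an adapted sequence in a set $\mathcal Z$. Let $0<t\le1/4$ and $28D\le M\le1/t$, and let $v:\mathcal Z\to\mathbb C^D$ satisfy $\|v\|_2^2\le1/t$. Suppose that each function $g$ in a family $\mathcal G$ satisfies*

*(i) $\sup_{\mathcal Z}|g-w_g^*v|\le t^3$ for some $w_g$ with $\|w_g\|_2\le1$; and*

*(ii) $P(|g(Z_l)|\ge2t\mid\text{past})\ge1/2$ for every $l$.*

*Then, with probability at least $1-e^{-M/8}$, we have $\max_l|g(Z_l)|\ge t^3$ for all $g\in\mathcal G$.*

**Proof of Lemma A2.** Put $v_l=v(Z_l)$ and $V_l=t^4I+\sum_{i\le l}v_iv_i^*$. Call step $l$ *deficient* if $\sum_{i<l}|w_g^*v_i|^2<t^4$ for some $g$. At such a step, choose a witness $w$ predictably from a countable dense subset of $\{w_g\}$.

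With conditional probability at least $1/2$, we have $|w^*v_l|\ge t$. Call this a success. Since $w^*V_{l-1}w\le2t^4$, a success implies
$$\frac{\det V_l}{\det V_{l-1}}=1+v_l^*V_{l-1}^{-1}v_l\ge1+\frac1{2t^2}\ge\frac1t.$$
On the other hand, $\det V_M/\det V_0\le(1+t^{-6})^D\le t^{-7D}$. There are thus at most $7D\le M/4$ successes. By the Azuma–Hoeffding inequality, the probability that all $M$ steps are deficient is at most $e^{-M/8}$.

If some step is not deficient, every $g$ has $\max_l|w_g^*v_l|\ge t^2/\sqrt M\ge2t^3$. Condition (i) completes the proof. ■

Let $\mu_j$ be the empirical distribution of the states at the nodes of level $j$, when only the skeleton is applied. Put $\varepsilon_j=e^{-L_j}$.

**Lemma A3.** *There is a constant $C$, independent of $J$, such that with probability at least $1-\delta$,*
$$\int\varphi_{\varepsilon_J}\,d\mu_J\ge-C\qquad\text{for all }\varphi\in\mathcal P.$$

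**Proof of Lemma A3.** *Step 1: holomorphic functions on one burst.* Consider a node of level $j$ with state $x$, and one of its bursts, of length $\rho^{16}$ with $\rho=e^{-L}$. Write
$$\Lambda=L_{j+1},\qquad\varepsilon=e^{-\Lambda},\qquad M=\Lambda^{3p+13},\qquad U=2\Lambda^3,$$
and let $Z_1,\dots,Z_M$ be the states at the nodes of the burst. The bursts come in increasing order of length, so this one ends within time $2\rho^{16}$ of the parent node. Lemma A1 therefore applies to each of its probes when $j$ is large.

Let $\mathcal H$ be the set of holomorphic functions bounded by $1$ on $B(x,\rho/2)$, and put $F_h=\log(|h|+e^{-U})$. By truncating Taylor series, $\mathcal H$ has an $e^{-U}$-net on $B(x,\rho/4)$ of log-cardinality at most $CU^{p+1}$. Changing $h$ by $e^{-U}$ changes $F_h$ by at most $\log2$, and $|F_h|\le U$.

Apply the Azuma–Hoeffding inequality to each element of the net, and bound the conditional means by Lemma A1. We obtain
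$$\frac1M\sum_lF_h(Z_l)\ge C\sup_{B(x,\rho^2)}\log|h|-3\qquad\text{for all }h\in\mathcal H,\tag{A2}$$
except with probability $\exp(CU^{p+1}-cM/U^2)\le e^{-\Lambda}$. There are at most $\Lambda^C$ bursts at this level. Hence there is a $j_0$, independent of $J$, such that with probability at least $1-\delta$, (A2) holds for all bursts at all levels $j\ge j_0$. We work on this event.

*Step 2: psh functions on one burst.* Let $\varphi\in\mathcal P$, and put
$$\psi=\varphi-\varphi_\rho(x),\qquad\omega=\varphi_\rho(x)-\varphi_{\rho^2}(x),\qquad m=\Lambda^2.$$
Choose $z_0\in B(x,\rho^2)$ with $m\psi(z_0)\ge-m\omega-1$. Apply Proposition A3 on $B(x,\rho)$, and divide by a constant. This gives $h\in\mathcal H$ with
$$\log|h(z_0)|\ge-m\omega-C,\qquad|h(Z_l)|\le\varepsilon^{-p}e^{m\psi_\varepsilon(Z_l)}.$$
By Proposition A1(b), $m\psi_\varepsilon(Z_l)\ge-U$. Therefore $F_h(Z_l)\le m\psi_\varepsilon(Z_l)+p\Lambda+\log2$. Substituting in (A2) and dividing by $m$ gives
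$$\frac1M\sum_l\varphi_{\varepsilon_{j+1}}(Z_l)\ge\varphi_\rho(x)-C\{\varphi_\rho(x)-\varphi_{\rho^2}(x)\}-\frac C{L_{j+1}}.\tag{A3}$$

*Step 3: averaging over scales.* Average (A3) over the $B_j$ bursts of the node. Their radii are successive squares, and the smallest value of $\rho^2$ is $\varepsilon_j$. The terms in braces therefore telescope, with sum at most $-\varphi_{\varepsilon_j}(x)$. Moreover, $\varphi_\rho(x)\ge\varphi_{\varepsilon_j}(x)$.

Now average over the nodes of level $j$. With $a_j=-\int\varphi_{\varepsilon_j}d\mu_j\ge0$, we find
$$a_{j+1}\le(1+C/B_j)\,a_j+C/L_{j+1},\qquad j\ge j_0.$$
Both $\sum_j1/B_j$ and $\sum_j1/L_j$ converge. For $j\le j_0$, Proposition A1(b) gives $a_j\le2L_{j_0}$. Thus $a_J\le C$. ■

Call a marked leaf *active* if its state $\xi$ under the full stimulus satisfies $|f_i(\xi,a)|\ge c_0$ for all $i$ and $a$. The constant $c_0>0$ is chosen in the next proof.

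**Lemma A4.** *Let $\lambda=W^{1/s}\le2\log Q$. With probability at least $1-3\delta$, the first marked leaf is active and the following holds. For every $k\ge\lambda$ and every $s$-split $g$ with $\sup_{B(0,1/4)}|g|\ge e^{-k}$, some active marked leaf has a state $\xi$ with*
$$\sup_{B(\xi,2/Q)}|g|\ge Q^{-Ck/\lambda}.$$

**Proof of Lemma A4.** Let $\xi^\circ$ denote the state at a marked leaf under the skeleton alone. The two stimuli differ for a total time of at most $WQ^{-10}$, so Grönwall's inequality gives $|\xi-\xi^\circ|\le1/Q$. Condition on a skeleton for which Lemma A3 holds. The states $\xi^\circ$ are then independent draws from $\mu_J$.

*Step 1: active leaves.* Let $h$ be holomorphic and bounded by $1$ on $B(0,1)$, with $\sup_{B(0,1/4)}|h|\ge e^{-b}$ for some $b>0$. Apply Lemma A3 to $b^{-1}\log|h|$. Since $\varepsilon_J\le1/Q$, Markov's inequality and Cauchy's estimate give
$$\mu_J\{|h|\ge e^{-Cb/\alpha}-C/Q\}\ge1-\alpha,\qquad0<\alpha<1.\tag{A4}$$
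Take $h=\prod_{i,a}f_i(\cdot,a)$, for which $b$ is bounded by Definition 1(ii), and take $\alpha=\min(\delta,1/4)$. This yields $c_0>0$ and a set $G$ with $\mu_J(G)\ge1-\alpha$, on which all $|f_i(\cdot,a)|\ge2c_0$. Leaves with $\xi^\circ\in G$ are active. In particular, the first marked leaf is active with probability at least $1-\delta$.

If $\lambda$ is bounded by a constant, the lemma follows from Proposition A1(b) at that leaf. We may therefore assume that $m=c_1\lambda$ exceeds any required constant, where $c_1$ is a small constant chosen below. Put $\varepsilon=e^{-m}$.

*Step 2: functions of $s$ variables.* Fix $S$ with $|S|=s$. Let $\mathcal G$ consist of the functions $h1_G$, where $h$ depends only on $z_S$, is holomorphic and bounded by $1$ on $B(0,1)$, and has $\sup_{B(0,1/4)}|h|\ge e^{-3m}$.

By (A4) with $\alpha=1/4$, condition (ii) of Lemma A2 holds with $t=e^{-Cm}$. The term $C/Q$ is negligible here because $m\le2c_1\log Q$. Condition (i) holds on $\{|z|\le1/8\}$ for the Taylor polynomial of degree $\lceil C'm\rceil$, with $v$ the vector of monomials multiplied by $1_G$. The coefficient vector has norm at most $1$ by Parseval's identity. The dimension satisfies $m\le D\le Cm^s$, so $28D\le W$ when $c_1$ is small.

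Apply Lemma A2 to the first $28D$ marks, and take a union bound over $S$. With probability at least $1-\delta$, every such $h$ satisfies $|h(\xi^\circ)|\ge e^{-Cm}$ at some marked $\xi^\circ\in G$.

Now let $g_0$ depend only on $z_S$, be holomorphic and bounded by $1$ on $B(0,3/2)$, and satisfy $\sup_{B(0,1/4)}|g_0|\ge e^{-k'}$. Apply Proposition A3 on $B(0,3/2)\subset\mathbb C^S$ to $\psi=(\log|g_0|)/k'$, at a point $z_0\in B(0,1/4)$ with $\psi(z_0)\ge-2$. After division by a constant, the resulting $h$ is of the kind just considered. At some marked $\xi^\circ\in G$, we therefore have $e^{-Cm}\le Ce^{sm}e^{m\psi_\varepsilon(\xi^\circ)}$. That is,
$$\sup_{B(\xi^\circ,\varepsilon)}|g_0|\ge e^{-C_2k'},\tag{A5}$$
with $C_2$ independent of $k'$.

*Step 3: split functions.* Let $g=g_1(z_S)+g_2(z_{S'})$ be as in the statement, and put $C_3=2C_2+p+2$.

Suppose that $\sup_{B(0,1/4)}|\partial_jg|\ge e^{-C_3k}$ for some $j\notin S'$. Then $g_0=\partial_jg/2$ depends only on $z_S$ and is bounded by $1$ on $B(0,3/2)$. By (A5), Cauchy's estimate and $m\le k$,
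$$\sup_{B(\xi^\circ,2\varepsilon)}|g|\ge e^{-Ck}\tag{A6}$$
at some marked $\xi^\circ\in G$.

Otherwise, obtain $g_0$ from $g$ by setting the coordinates outside $S'$ to zero. Then $|g-g_0|\le pe^{-C_3k}$ on $B(0,1/4)$. Hence (A5) applies with $k'=2k$, and (A6) follows again.

Finally, Proposition A1(a) turns (A6) into
$$\sup_{B(\xi^\circ,1/Q)}\log|g|\ge-Ck\log Q/m.$$
Since $B(\xi^\circ,1/Q)\subseteq B(\xi,2/Q)$, the lemma follows. ■

**Lemma A5.** *With probability at least $1-\delta$, the following holds at every active marked leaf, with state $\xi$. Let $2\le d\le p$, and let $\nu\ge1$ be an integer with $\nu^{d-1}\le cQ$. Let $g$ be $d$-split and overlapping, with $\sup_{B(\xi,2/Q)}|g|\ge Q^{-\nu}$. Then, for each $a\in\{0,1\}$, there is an interval $I$ on which $u=a$ and*
$$\Big|\int_Ig(x(t;f))\,dt\Big|\ge Q^{-C\nu}.$$

**Proof of Lemma A5.** Condition on the marks and on the probes before the burst. Let $Z_1,\dots,Z_Q$ be the states at its nodes, and put $r=Q^{-11}/(8p)$. Fix $a,d,\nu,S,S'$ and an index $j\in S\cap S'$. Let $\phi_\tau$ be the flow of $f(\cdot,a)$ in complex time.

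*Step 1: choice of a slice.* Take $Q$ equally spaced points $\zeta$ on the circle $|\zeta-\xi_j|=2/Q$. Truncating the Taylor series of $g$ in $z_j-\xi_j$ at degree $Q-1$ causes an error of at most $2(2/Q)^Q\le Q^{-\nu-2}$. On the disc, a polynomial of degree less than $Q$ is bounded by $Q$ times its maximum over these points. So, for some $\zeta$, the function $g$ belongs to the family $\mathcal G_\zeta$ of functions split over $S,S'$ for which
$$\sup\{|g(z)|:z\in B(\xi,3/Q),\ z_j=\zeta\}\ge Q^{-3\nu}.$$

*Step 2: sampling on the slice.* Fix $\zeta$. Since $|f_j(\xi,a)|\ge c_0$, the implicit function theorem gives a holomorphic function $\tau(z)$ on $B(\xi,c)$ such that $\pi(z)=\phi_{\tau(z)}(z)$ has $j$th coordinate $\zeta$, with $|\tau(z)|\le C|z_j-\zeta|$. The map $\pi$ fixes the slice $\{z_j=\zeta\}$.

For $g\in\mathcal G_\zeta$, apply Lemma A1 to $\log|g\circ\pi|$, with $x=\xi$ and $\rho^2=3/Q$. Markov's inequality gives
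$$P\big(|g(\pi(Z_l))|\ge2t\mid\text{past}\big)\ge\tfrac12,\qquad t=Q^{-C\nu}.$$

The points $\pi(Z_l)$ lie in the slice, within $C/Q$ of $\xi$. There, $g$ is within $t^3$ of its Taylor polynomial of degree $q=\lceil C'\nu\rceil$ in the variables other than $z_j$. This polynomial has a coefficient vector of norm at most $1$. Each of its monomials involves only $S\setminus\{j\}$ or only $S'\setminus\{j\}$. The number of monomials is therefore
$$D\le2(q+1)^{d-1}\le Q/28,$$
provided that the constant $c$ in the statement is small.

By Lemma A2, except with probability $e^{-Q/8}$, every $g\in\mathcal G_\zeta$ satisfies $|g(\pi(Z_l))|\ge t^3$ for some $l$. There are at most $CWQ^2$ choices of the leaf and of $a,d,\nu,S,S',j,\zeta$. Since $W\le(2\log Q)^s$, the union bound is at most $\delta$ for large $Q$.

*Step 3: return to real time.* For this $l$, put
$$\Gamma(\tau)=\int_0^\tau g(\phi_{\tau'}(Z_l))\,d\tau'.$$
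This function is holomorphic and bounded by $1$ on a disc of fixed radius. At a point with $|\tau|\le C/Q$, its derivative has modulus at least $t^3$. Cauchy's estimate and Proposition A1(a) give $\sup_{|\tau|<r/2}|\Gamma|\ge Q^{-C\nu}$.

Apply Proposition A2 to $\log|\Gamma(\tau)|$ and to $\log|\Gamma(-\tau)|$. Each of the intervals $[r/2,r]$ and $[-r,-r/2]$ then contains a point at which $|\Gamma|\ge Q^{-C\nu}$. The stimulus equals $1$ for time at least $r$ before the node, and $0$ for time at least $r$ after it. On the side where $u=a$, the value of $\Gamma$ is, up to sign, the integral of $g$ along the actual trajectory. This gives the required interval. ■
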